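# Minimax rates and nonsingular estimators for large covariance matrices in real and complex normal graphical models under an invariant quadratic loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $p\times p$ covariance matrix $\Sigma$ is to be estimated under the loss $\mathrm{Tr}(\widehat\Sigma\Sigma^{-1}-I_p)^2$ from $n\ge2$ zero-mean real or complex normal observations. No condition is placed on its eigenvalues. When $\Sigma^{-1}$ lies in a known linear space of dimension $D$, we construct an estimator whose risk is at most an absolute constant times $D/n$, for all $n\geq 2$ and $p$. For a known graph with $|E|$ edges and maximum degree at most $n$, the minimax risk is of exact order $(p+|E|)/n$. For $p\ge2$, an almost surely positive-definite estimator can improve upon the best scalar multiple of the sample covariance matrix over a linear model if and only if the maximum likelihood estimator exists almost surely. In particular, none can in the unrestricted model with $p>n$. If the graph is only known to have maximum degree at most $d$, where $d\ge11$, and $p$ exceeds a polynomial in $n$ depending on $d$, the minimax risk is at least $(1-10/d)p$. The zero estimator has risk $p$.

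2020 *Mathematics Subject Classification.* Primary: 62H12, Secondary: 62C20, 62H22.

*Key words and phrases.* Singular Wishart distribution, covariance selection, maximum likelihood threshold, Rao–Blackwellization, harmonic mean of matrices.

## 1 Introduction

Since James and Stein [15], estimators of a normal covariance matrix have been compared under losses that do not depend on the choice of coordinates. For the invariant quadratic loss, improved estimators go back to Olkin and Selliah [21] and Haff [14]. Konno [17] carried this theory over to $p>n$, for real and complex data; see also [7]. His estimators have rank $n$, so their loss is never below $p-n$. He also considered a nonsingular modification, in the spirit of [18]. It did better in his simulations, and he left open whether it improves upon the best scalar multiple of the sample covariance matrix. Behind this lies a more general question. When $p>n$, what must be known about $\Sigma$ for an accurate or invertible estimator to exist under this loss?

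We study this question for covariance selection models [8] and, more generally, for models in which $\Sigma^{-1}$ lies in a linear space [1]. There are three results, each for $n\ge2$.

1. If the space is known and has dimension $D$, a risk of order $D/n$ is attainable uniformly over the model. This holds even when there are too few observations for the maximum likelihood estimator (MLE) to exist. The order is optimal for every graph of maximum degree at most $n$.
2. For $p\ge2$, an almost surely nonsingular improvement over such a model exists exactly when the MLE exists almost surely. Konno's question therefore has a negative answer, for his estimator and for every other nonsingular one.
3. Sparsity cannot replace knowledge of the graph. Over all graphs of maximum degree at most $d\geq 11$, with $p$ polynomially larger than $n$, no estimator has maximum risk below $(1-10/d)p$.

The closest earlier result that we know is due to Devroye, Mehrabian and Reddad [9]. They showed that a normal graphical model with known graph has minimax rate $\min\{1,\sqrt{(p+|E|)/n}\}$ in total variation. This needs no eigenvalue condition, but it is informative only when $n$ exceeds $p+|E|$. Decision-theoretic results for decomposable graphs, which rest on explicit formulas, are given in [22, 26]. For unknown sparse graphs, squared Frobenius errors of order $(p+|E|)\log p/n$, or $pd\log p/n$, hold with high probability under bounds on the eigenvalues or on norms of $\Sigma^{-1}$ [6, 23]. Our third result shows that, under the invariant quadratic loss, such bounds cannot simply be dropped. Existence of the MLE for $p>n$ is studied in [5, 13, 24] and surveyed in [3].

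Our estimator is the harmonic mean [2] of two Rao–Blackwellized sample covariance matrices. The shrinkage effect of harmonic means of ordinary Wishart matrices was studied in [19]. In place of a Stein–Haff identity we use a new inequality: $D$ quadratic statistics explain at most a constant times $D$ of the total variance of a standard normal vector. Its proof bounds volumes by counting solutions of polynomial equations, an idea familiar from [16, 27].

Section 2 treats real observations. The inequality is stated in Section 2.1 and the risk bounds in Section 2.2. Nonsingular estimators are the subject of Section 2.3, and unknown graphs that of Section 2.4. Section 3 treats complex observations. The longer proofs are collected in Section 4.

The results hold in finite samples, but they concern orders of magnitude. The constant in the upper bound is very large, and we give no efficient algorithm for the conditional expectations that define the estimator.

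## 2 Real case

Let $X$ be an $n\times p$ matrix with independent $N_p(0,\Sigma)$ rows, where $n\ge2$. Put $S=X'X$ and $K=\Sigma^{-1}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\preceq$ for the Loewner order. An estimator is a measurable function of $X$ with symmetric values. Its loss is

$$L(\widehat\Sigma,\Sigma)=\mathrm{Tr}(\widehat\Sigma K-I_p)^2=\|K^{1/2}\widehat\Sigma K^{1/2}-I_p\|^2, \tag{2.1}$$

and its risk is $R(\widehat\Sigma,\Sigma)=\mathbb E L(\widehat\Sigma,\Sigma)$. The best scalar multiple of $S$ is $S/(n+p+1)$, with constant risk $p(p+1)/(n+p+1)$ [17, Proposition 2.1].

Let $\mathcal L$ be a linear space of symmetric matrices that has dimension $D$ and contains a positive-definite matrix. Set

$$\mathcal M(\mathcal L)=\{\Sigma\succ0:\Sigma^{-1}\in\mathcal L\}.$$

For a graph $G$ on $p$ vertices with edge set $E$, let $\mathcal L$ consist of the matrices whose off-diagonal entries vanish outside $E$. We then write $\mathcal M(G)$, and $D=p+|E|$. The minimax risk over a set $\mathcal M$ is denoted by $R_n(\mathcal M)$.

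### 2.1 Conditioning on quadratic statistics

**Theorem 2.1.** *Let $Z\sim N_N(0,I_N)$, and let the components of $t:\mathbb R^N\to\mathbb R^D$ be polynomials of degree at most two. Then*

$$\mathbb E\,\big\|\mathbb E[Z\mid t(Z)]\big\|^2\le C_0D,\qquad C_0=2^{50}.$$

For a linear map of rank $D$ the left side equals $D$. The point of the theorem is that the bound depends neither on $N$ nor on the coefficients of $t$.

### 2.2 Risk bounds for a known model

Let $m=\lfloor n/2\rfloor$. Let $X_1$ and $X_2$ be two disjoint blocks of $m$ rows of $X$, and put $S_j=X_j'X_j$. Given a basis $B_1,\dots,B_D$ of $\mathcal L$, define

$$T_j=(\mathrm{Tr}\,B_1S_j,\dots,\mathrm{Tr}\,B_DS_j),\qquad U_j=\frac1m\mathbb E[S_j\mid T_j],\qquad j=1,2.$$

The statistic $T_j$ is sufficient for $X_j$ in $\mathcal M(\mathcal L)$, so $U_j$ does not depend on $\Sigma$. With $A=(U_1+U_2)/2$ and $\Delta=(U_1-U_2)/2$, consider

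$$\widehat\Sigma_{\rm HM}=A-\Delta A^+\Delta,$$

where $A^+$ is the Moore–Penrose inverse. If $U_1$ and $U_2$ are invertible, this equals $2(U_1^{-1}+U_2^{-1})^{-1}$.

**Theorem 2.2.** *For every $\mathcal L$, every $n\ge2$ and every $\Sigma\in\mathcal M(\mathcal L)$, the estimator $\widehat\Sigma_{\rm HM}$ is positive semidefinite and*

$$R(\widehat\Sigma_{\rm HM},\Sigma)\le12\,C_0\,\frac Dn .$$

*Proof.* Put $Q=\Delta A^+\Delta$. Since $-A\preceq\Delta\preceq A$, the range of $\Delta$ lies in that of $A$, and $0\preceq Q\preceq A$. Hence $0\preceq\widehat\Sigma_{\rm HM}\preceq A$.

The matrix $Q$ is unchanged if $A^+$ is replaced by any other generalized inverse, so the construction commutes with congruence. After $X$ is replaced by $XK^{1/2}$, each $T_j$ is still a list of $D$ quadratic forms in $X_j$. We may therefore assume that $\Sigma=I_p$.

Diagonalize $A$ on its range, with eigenvalues $\alpha_i>0$. Then

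$$\mathrm{Tr}(QA)=\sum_{i,j}\Delta_{ij}^2\,\frac{\alpha_i}{\alpha_j}\ge\mathrm{Tr}\,\Delta^2,$$

and so

$$\mathrm{Tr}\,\widehat\Sigma_{\rm HM}^2\le\mathrm{Tr}(\widehat\Sigma_{\rm HM}A)\le\mathrm{Tr}\,A^2-\mathrm{Tr}\,\Delta^2=\mathrm{Tr}(U_1U_2).$$

The matrices $U_1$ and $U_2$ are independent with mean $I_p$. Writing $q=\mathbb E\,\mathrm{Tr}\,Q\le p$, we obtain

$$R(\widehat\Sigma_{\rm HM},I_p)\le p-2(p-q)+p=2q. \tag{2.2}$$

To bound $q$, put $Y=(X_1+X_2)/\sqrt2$ and $Z=(X_1-X_2)/\sqrt2$. These are independent standard normal matrices. With $T=(T_1,T_2)$,

$$\mathbb E[Y'Y+Z'Z\mid T]=2mA,\qquad \mathbb E[Y'Z+Z'Y\mid T]=2m\Delta .$$

The matrix $F=A^+\Delta$ is a function of $T$, and $F'AF=\Delta F=Q$. Therefore

$$\mathbb E\|YF\|^2+\mathbb E\|ZF\|^2=2mq,\qquad \mathbb E\langle Z,YF\rangle+\mathbb E\langle Y,ZF\rangle=2mq, \tag{2.3}$$

where $\langle\cdot,\cdot\rangle$ is the trace inner product. The first identity ensures that the terms in the second are integrable.

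For fixed $Y$, the statistic $T$ consists of $2D$ polynomials of degree at most two in $Z$, and $YF$ is a function of $T$. Theorem 2.1 and the Cauchy–Schwarz inequality give

$$\mathbb E\langle Z,YF\rangle\le(2C_0D)^{1/2}(\mathbb E\|YF\|^2)^{1/2}.$$

The same bound holds with $Y$ and $Z$ interchanged. By (2.3), $2mq\le(4C_0D)^{1/2}(2mq)^{1/2}$, that is, $q\le2C_0D/m$. Now use (2.2) and $m\ge n/3$. □

**Theorem 2.3.** *Let $e_n(G)$ be the largest number of edges in a subgraph of $G$ with maximum degree at most $n$. For $n\ge2$,*

$$R_n(\mathcal M(G))\ge2^{-11}\,\frac{p+e_n(G)}n .$$

**Corollary 2.1.** *Let $n\ge2$. Up to absolute constant factors, $R_n(\mathcal M(G))$ equals $(p+|E|)/n$ if $G$ has maximum degree at most $n$. It equals $p\min\{1,(d+1)/n\}$ if $G$ is $d$-regular, for any $d$.*

*Proof.* Only the regular case with $d>n$ needs comment. The zero estimator has risk $p$. By Vizing's theorem, $E$ is a union of $d+1$ disjoint matchings. The $n$ largest of these show that $e_n(G)\ge np/4$. □

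**Remark 2.1.** The MLE does not attain this rate, even for a path. Let the variables be $x_1=\sigma\zeta_1$ and $x_i=x_{i-1}+\zeta_i$, with independent standard normal $\zeta_i$. Let $W$ be the sample covariance matrix of the $\zeta_i$.

The MLE is the Markov chain obtained by regressing each $x_i$ on $x_{i-1}$. As $\sigma\to\infty$, every $x_i/\sigma$ tends to $\zeta_1$. Hence the fitted covariance of $\zeta_i$ and $\zeta_j$, for distinct $i,j\ge2$, tends to $W_{i1}W_{1j}/W_{11}$, which has second moment $n^{-2}$. By Fatou's lemma, the maximum risk of the MLE is at least $(p-1)(p-2)/n^2$. The minimax risk is of order $p/n$.

### 2.3 Nonsingular estimators

The log-likelihood is, up to constants, $n\log\det K-\mathrm{Tr}(KS)$. It attains its maximum over $\mathcal M(\mathcal L)$ if and only if $X$ lies outside

$$\mathcal N=\{X:\ XH=0\text{ for some nonzero }H\in\mathcal L\text{ with }H\succeq0\}.$$

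This is the standard existence criterion for the MLE; see [5, 24].

**Theorem 2.4.** *Let $n,p\ge2$.*

(i) *Every estimator with bounded risk over $\mathcal M(\mathcal L)$ is singular at almost every $X\in\mathcal N$.*

(ii) *There is a positive semidefinite estimator that is positive definite at every $X\notin\mathcal N$ and whose maximum risk over $\mathcal M(\mathcal L)$ is both less than $p(p+1)/(n+p+1)$ and at most $13C_0D/n$.*

**Corollary 2.2.** *For $n,p\ge2$, the following statements about the model $\mathcal M(\mathcal L)$ are equivalent.*

(a) *Some almost surely nonsingular estimator has bounded risk.*

(b) *Some almost surely positive-definite estimator improves upon $S/(n+p+1)$.*

(c) *The MLE exists almost surely.*

For a graph, the least $n$ for which (c) holds is called the maximum likelihood threshold. Condition (c) holds for every planar graph when $n\ge4$ [13, Corollary 3.11]. It also holds whenever the maximum degree is less than $n$, because any $n$ columns of $X$ are almost surely linearly independent.

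In the unrestricted model with $p>n$, every $X$ lies in $\mathcal N$. Hence the estimator

$$\widehat\Sigma^*_{\rm HF}=\frac{1}{n+p+1}\Big(S+\frac{t_0}{\mathrm{Tr}\,S^+}I_p\Big),\qquad t_0>0,$$

of [17, Section 2.4] has unbounded risk. Lemma 4.2 below, applied with $H(X)=I_p-S^+S$, gives more: every estimator with bounded risk has its range inside that of $S$, almost surely. The restriction in [17] to estimators with this property thus loses nothing.

### 2.4 Unknown graphs

Let $\mathcal M_d$ be the union of the models $\mathcal M(G)$ over all graphs on $p$ vertices with maximum degree at most $d$.

**Theorem 2.5.** *For $n\ge2$ and $d\ge10$,*

$$R_n(\mathcal M_d)\ge\Big(1-\frac9d\Big)p-12\,(2n)^{2\log_2d}.$$

*In particular, $R_n(\mathcal M_d)\ge(1-10/d)p$ whenever $p\ge12d\,(2n)^{2\log_2d}$.*

Fix $d\ge11$ and let $p$ be a sufficiently high power of $n$. Then $d\log p/n\to0$, yet the minimax risk is of order $p$. For any single graph in the class it is of order $p/n$.

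## 3 Complex case

Now let $X$ be a complex $n\times p$ matrix with density $\pi^{-np}(\det K)^n\exp\{-\mathrm{Tr}(KX^*X)\}$. Put $S=X^*X$. Estimators take Hermitian values, and the loss is again (2.1). The best scalar multiple of $S$ is $S/(n+p)$, with risk $p^2/(n+p)$ [17, Proposition 3.1]. The space $\mathcal L$ is a real-linear space of Hermitian matrices, and $D$ is its real dimension. For a graph, $D=p+2|E|$.

**Theorem 3.1.** *Theorems 2.2–2.5 and Corollaries 2.1 and 2.2 hold for complex observations, with $S/(n+p+1)$ replaced by $S/(n+p)$ and its risk by $p^2/(n+p)$.*

*Proof.* In the proof of Theorem 2.2, use conjugate transposes, write $|\Delta_{ij}|^2$ for $\Delta_{ij}^2$, and take the inner product $\mathrm{Re}\,\mathrm{Tr}(A^*B)$. The real and imaginary parts of $\sqrt2Z$ form a standard normal vector, and $T$ consists of $2D$ real polynomials of degree at most two in them. So Theorem 2.1 applies as before. The other theorems are proved for both fields in Section 4, and the corollaries follow in the same way. □

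## 4 Proofs

In Sections 4.2–4.4 we take $(\mathbb F,\beta)=(\mathbb R,1)$ or $(\mathbb C,2)$. The density of $X$ is then

$$f_K(X)=c\,(\det K)^{\beta n/2}\exp\{-\tfrac\beta2\mathrm{Tr}(KX^*X)\}.$$

Besides Sard's theorem and the area and coarea formulas [10], we use three facts from real algebraic geometry.

* **Bézout's inequality** [4]. A square system of polynomial equations of degrees $d_i$ has at most $\prod d_i$ solutions at which its Jacobian is nonsingular.
* **Milnor's bound** [20]. A subset of $\mathbb R^k$ defined by equations of degree at most two has at most $3^k$ connected components.
* **Semialgebraic choice** [25]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map is $C^1$ on finitely many open sets that cover its domain up to a Lebesgue null set.

### 4.1 Proof of Theorem 2.1

We first show that a point of a ball can rarely be recovered, even approximately, from too few quadratic measurements.

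**Lemma 4.1.** *Let $w$ be uniform on the unit ball $B$ of $\mathbb R^k$. Let $t:\mathbb R^k\to\mathbb R^D$ be a polynomial map of degree at most two, with $D<k$. For every Borel map $u:\mathbb R^D\to\mathbb R^k$ and every $0<\epsilon\le1$,*

$$\mathbb P\{\|w-u(t(w))\|\le\epsilon\}\le2^{10k}\epsilon^{k-D}.$$

*Proof.* Let $v_j$ be the volume of the unit ball of $\mathbb R^j$, and put

$$\mathcal A=\{z\in B:\|z-u(t(z))\|\le\epsilon\}.$$

Let $r\le D$ be the maximal rank of the Jacobian of $t$. If $r=0$, then $\mathcal A$ lies in one ball of radius $\epsilon$ and there is nothing to prove.

Otherwise choose $r$ components $s=(s_1,\dots,s_r)$ of $t$ whose $r\times k$ Jacobian $M(z)$ has rank $r$ at some point, and hence almost everywhere. Put $J=\det(MM')^{1/2}$ and $F_y=s^{-1}(y)$. Let $\mathcal Y$ be the set of regular values $y$ of $s$ for which $F_y$ meets $B$, and put $j(y)=\min_{F_y\cap B}J$. The coarea formula and Sard's theorem give

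$$\mathrm{vol}(\mathcal A)\le\int_{\mathcal Y}\frac{\mathcal H^{k-r}(F_y\cap\mathcal A)}{j(y)}\,dy, \tag{4.1}$$

where $\mathcal H^{k-r}$ is Hausdorff measure.

*Step 1: the numerator.* Let $y\in\mathcal Y$. At each point of $F_y$, the gradients of all components of $t$ lie in the row space of $M$. So $t$ is constant on each connected component of $F_y$. By Milnor's bound, $F_y\cap\mathcal A$ is covered by $3^k$ balls of radius $\epsilon$.

The area element of $F_y$ is at most the sum of the absolute Jacobians of its projections onto the $\binom kr$ coordinate subspaces of dimension $k-r$. Under each projection, a point has at most $2^r$ nondegenerate preimages, by Bézout's inequality. The area formula yields

$$\mathcal H^{k-r}(F_y\cap\mathcal A)\le3^k\binom kr2^rv_{k-r}\epsilon^{k-r}\le12^kv_{k-r}\epsilon^{k-r}. \tag{4.2}$$

*Step 2: the integral of $1/j$.* For $\lambda\in\mathbb R^r$ write $\xi(z,\lambda)=M(z)'\lambda$. Consider the semialgebraic set

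$$\Omega=\{(y,\lambda)\in\mathcal Y\times\mathbb R^r:\ \|\xi(z,\lambda)\|\le1\text{ for some }z\in F_y\cap B\}.$$

Its section at $y$ contains an ellipsoid of volume $v_r/j(y)$. Hence

$$v_r\int_{\mathcal Y}\frac{dy}{j(y)}\le\mathrm{vol}(\Omega). \tag{4.3}$$

Define a polynomial map $\Psi:\mathbb R^{k+2r}\to\mathbb R^k$, of degree at most three, by

$$\Psi(z,\lambda,\mu)=z+\tfrac12\nabla_z\|\xi(z,\lambda)\|^2-M(z)'\mu .$$

Choose a regular value $a\in B$ of $\Psi$, so that $\Psi^{-1}(a)$ is a manifold of dimension $2r$. Let $\mathcal W$ be the part of this manifold on which $\|z-a\|^2+\|\xi\|^2\le5$.

Given $(y,\lambda)\in\Omega$, minimize $\|z-a\|^2+\|\xi(z,\lambda)\|^2$ over the closed manifold $F_y$. The minimum is attained and is at most $4+1$. At a minimizer, Lagrange's rule provides $\mu$ with $\Psi(z,\lambda,\mu)=a$. Thus $\Omega$ lies in the image of $\mathcal W$ under the map $(z,\lambda,\mu)\mapsto(s(z),\lambda)$.

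By the definition of $\xi$, we have $\sum_j\lambda_j\,ds_j=\sum_i\xi_i\,dz_i$. Taking the exterior derivative and then the $r$th exterior power gives

$$\bigwedge_{j=1}^r(d\lambda_j\wedge ds_j)=\sum_{|I|=r}\ \bigwedge_{i\in I}(d\xi_i\wedge dz_i).$$

By the area formula,

$$\mathrm{vol}(\Omega)\le\sum_{|I|=r}\int_{\mathcal W}\Big|\bigwedge_{i\in I}(d\xi_i\wedge dz_i)\Big|.$$

The map $(z_I,\xi_I)$ sends $\mathcal W$ into a ball of radius $\sqrt5$ in $\mathbb R^{2r}$. A nondegenerate preimage of a point is a nonsingular solution of a square system with $k$ equations of degree at most three, $r$ of degree one and $r$ of degree at most two. There are at most $3^k2^r$ such solutions. A second use of the area formula gives

$$\mathrm{vol}(\Omega)\le\binom kr3^k2^r5^rv_{2r}\le60^kv_r^2. \tag{4.4}$$

Combining (4.1)–(4.4), we get $\mathrm{vol}(\mathcal A)\le720^kv_rv_{k-r}\epsilon^{k-r}$. The product of the two unit balls lies in $\sqrt2B$, so $v_rv_{k-r}\le2^{k/2}v_k$. Since $720\sqrt2<2^{10}$, the lemma follows. □

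*Proof of Theorem 2.1.* Let $u=u(t(Z))$ be the unit vector in the direction of $\mathbb E[Z\mid t(Z)]$, or a fixed unit vector when this vanishes. Put $\rho=\langle u,Z\rangle$. Then $\|\mathbb E[Z\mid t(Z)]\|=\mathbb E[\rho\mid t(Z)]$, so it suffices to bound $\mathbb E\rho_+^2$.

Fix an integer $k\ge4D+2$ and put $\epsilon=2^{-22}$. Let $w$ be uniform on the unit ball of $\mathbb R^k$, and put $\theta=w/\|w\|$. Let $\Gamma$ be an independent $N\times k$ standard normal matrix. We realize $Z$ as $\Gamma\theta$. Then

$$\Gamma'u=\rho\theta+\eta,\qquad\eta=(I_k-\theta\theta')\Gamma'u .$$

Given $w$, the matrix $\Gamma(I_k-\theta\theta')$ is independent of $Z$. So, given $(w,Z)$, the variable $\|\eta\|^2$ is $\chi^2_{k-1}$, and it is at most $2k$ with probability at least $1/2$.

Put $\widehat w=\|w\|\,\Gamma'u/\|\Gamma'u\|$. If $\|\eta\|^2\le2k$ and $\rho_+^2\ge8k/\epsilon^2=2^{47}k$, then

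$$\|\widehat w-w\|\le2\|\eta\|/\rho\le\epsilon .$$

Let $t_1$ and $t_2$ be the homogeneous linear and quadratic parts of $t$. For fixed $\Gamma$, both $t(Z)$ and $\widehat w$ are functions of

$$\big(t_1(\Gamma w),\ t_2(\Gamma w),\ \|w\|^2\big).$$

This is a list of $2D+1\le k/2$ polynomials of degree at most two in $w$. Lemma 4.1, applied conditionally on $\Gamma$, gives

$$\tfrac12\,\mathbb P\{\rho_+^2\ge2^{47}k\}\le2^{10k}\epsilon^{k/2}=2^{-k}.$$

The law of $\rho$ does not depend on $k$. Summing over $k\ge4D+2$, we obtain $\mathbb E\rho_+^2\le2^{47}(4D+3)\le2^{50}D$. □

### 4.2 Proof of Theorem 2.3

First let $K$ be diagonal, with independent standard exponential entries. The loss is at least $\sum_i(\widehat\Sigma_{ii}K_{ii}-1)^2$. The posterior law of $K_{ii}$ is gamma with shape $1+\beta n/2$. Each term therefore has Bayes risk at least $1/(2+\beta n/2)$, and

$$R_n(\mathcal M(G))\ge p/(2n). \tag{4.5}$$

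Next take a subgraph with $e_n(G)\geq 1$ edges and degrees $d_i\le n$. For an edge $e=\{i,j\}$ of this subgraph, let $E_e$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Put $B=\sum_eb_eE_e$, with real $b_e$, and $K=I_p+B/2$. We use the prior density

$$\pi(b)\propto\det(I_p-B^2)^{n+1}\quad\text{on }\{-I_p\prec B\prec I_p\}.$$

Both $\pi$ and its gradient vanish on the boundary.

Write $P^\pm=(I_p\pm B)^{-1}$. Fix a vertex $i$ with $d_i\ge1$. Condition on $B$ outside row and column $i$, and on the direction of column $i$. By the Schur complement formula, $P^\pm_{ii}=1/(1-y)$, where $y$ is proportional to the squared length of that column. The conditional density of $y$ on $(0,1)$ is proportional to

$$y^{d_i/2-1}(1-y)^{n+1}(1-\gamma y)_+^{n+1}$$

for some $\gamma>0$. The last factor is nonincreasing, so $y$ is stochastically smaller than a Beta$(d_i/2,n+2)$ variable. Hence

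$$\mathbb E(P^\pm_{ii})^2\le\Big(1+\frac{d_i}{2(n+1)}\Big)\Big(1+\frac{d_i}{2n}\Big)\le\frac94 .$$

The prior information for $b_e$ is therefore

$$\mathbb E[-\partial_e^2\log\pi]=(n+1)\sum_\pm\mathbb E\,\mathrm{Tr}(P^\pm E_e)^2\le4(n+1)\sum_\pm\mathbb E[P^\pm_{ii}P^\pm_{jj}]\le27n .$$

Since $\Sigma\preceq2I_p$, the information in the sample is $(\beta n/8)\,\mathrm{Tr}(\Sigma E_e)^2\le2n$. The van Trees inequality [12] bounds the Bayes mean squared error below by the reciprocal of the sum of these two informations. Thus $\mathbb E(\widehat b_e-b_e)^2\ge1/(29n)$ for every estimator $\widehat b_e$.

Given $\widehat\Sigma$, let $\widetilde\Sigma$ be its Frobenius projection onto the convex set of matrices between $\frac23I_p$ and $2I_p$. This set contains $\Sigma$. Put $\widehat b_e=2\,\mathrm{Re}(\widetilde\Sigma^{-1})_{ij}$. Then

$$\sum_e(\widehat b_e-b_e)^2\le2\|\widetilde\Sigma^{-1}-K\|^2\le2\Big(\frac94\Big)^2\|\widehat\Sigma-\Sigma\|^2\le\frac{81}2L(\widehat\Sigma,\Sigma).$$

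So $R_n(\mathcal M(G))\ge e_n(G)/(1200n)$. Together with (4.5), this proves the theorem. □

### 4.3 Proof of Theorem 2.4

The next lemma says that an estimator with bounded risk must vanish in every direction along which the model can degenerate without contradicting the data.

**Lemma 4.2.** *Let $O\subset\mathbb F^{n\times p}$ be open. Let $H$ be a $C^1$ map from $O$ to the positive semidefinite matrices of a fixed rank $r\ge1$, with $VH(V)=0$ for all $V\in O$. Let $K_0\succ0$. Suppose that the risk of $\widehat\Sigma$ is bounded over the precision matrices $K_0+\lambda H(V)$, where $V\in O$ and $\lambda\ge1$. Then $\widehat\Sigma(X)H(X)=0$ for almost every $X\in O$.*

*Proof.* The assertion is local. We may therefore assume that $O$ is bounded and that $H=QQ^*$, where $Q$ is a $C^1$ map into the $p\times r$ matrices of rank $r$. Indeed, one may take $Q=HE(E^*HE)^{-1/2}$ for a suitable fixed $p\times r$ matrix $E$. Note that $VQ(V)=0$.

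For $K=K_0+\lambda H(V)$,

$$\lambda\|K_0^{1/2}\widehat\Sigma Q(V)\|^2\le\mathrm{Tr}(\widehat\Sigma K\widehat\Sigma K)\le2L(\widehat\Sigma,\Sigma)+2p .$$

Consequently the function

$$g_\lambda(X)=\int_O\|K_0^{1/2}\widehat\Sigma(X)Q(V)\|^2f_{K_0+\lambda H(V)}(X)\,dV$$

satisfies $\int g_\lambda(X)\,dX\to0$ as $\lambda\to\infty$.

Fix $X\in O$ with $\widehat\Sigma(X)Q(X)\ne0$. For $V$ near $X$, the integrand is at least

$$c\,\lambda^{\beta nr/2}\exp\{-\tfrac{\beta\lambda}2\|XQ(V)\|^2\},$$

where $c>0$ does not depend on $\lambda$ or $V$.

The map $V\mapsto XQ(V)$ vanishes at $V=X$. Differentiating the identity $VQ(V)=0$ shows that its derivative there is $\dot V\mapsto-\dot VQ(X)$, which maps onto $\mathbb F^{n\times r}$. By the implicit function theorem, the set of $V$ near $X$ with $\|XQ(V)\|\le\lambda^{-1/2}$ has volume at least $c'\lambda^{-\beta nr/2}$ for large $\lambda$. Hence $\liminf_\lambda g_\lambda(X)>0$. By Fatou's lemma, such points $X$ form a null set. □

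*Proof of* (i). For each $X\in\mathcal N$ choose, semialgebraically, a nonzero $H(X)\in\mathcal L$ with $H(X)\succeq0$ and $XH(X)=0$. Partition $\mathcal N$ according to the rank of $H(X)$. Up to a null set, $\mathcal N$ is then a finite union of open sets on which $H$ is $C^1$ and has constant rank. Apply Lemma 4.2 on each of them, with any positive-definite $K_0\in\mathcal L$.

*Proof of* (ii). We first improve upon the best scalar multiple by the triangular method of [15, 21]. Put $a=1/(n+p-1+2/\beta)$. Let $\Pi$ be the orthogonal projection of $\mathbb F^n$ onto the first column of $X$, and consider

$$\widehat\Sigma_\delta=aX^*(I_n+\delta\Pi)X .$$

This estimator is equivariant under right multiplication of $X$ by invertible upper triangular matrices. Its risk is therefore constant, and we compute it at $\Sigma=I_p$.

Rotate the rows so that the first column has only its first entry nonzero, and let $y$ be the new first row. Then $X^*\Pi X=y^*y$ and $\beta\|y\|^2\sim\chi^2_{\beta(n+p-1)}$. The other $n-1$ rows are independent of $y$ and standard normal in their last $p-1$ coordinates. Since $a\,\mathbb E\|y\|^4=\mathbb E\|y\|^2$, the derivative of the risk at $\delta=0$ is

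$$2a\big\{a\,\mathbb E\|y\|^4+a(n-1)(p-1)-\mathbb E\|y\|^2\big\}=2a^2(n-1)(p-1)>0 .$$

For small $\delta<0$, the estimator $\widehat\Sigma_\delta$ is thus positive semidefinite, and its constant risk is strictly below that of $aS$. Let $\widehat\Sigma_1$ be whichever of $\widehat\Sigma_\delta$ and $\widehat\Sigma_{\rm HM}$ has the smaller maximum risk.

Let $\widehat\Sigma_{\rm ML}$ be the MLE, set equal to zero on $\mathcal N$. Outside $\mathcal N$ it is positive definite, and the likelihood equations give $\mathrm{Tr}(\widehat\Sigma_{\rm ML}K)=\mathrm{Tr}(SK)/n$ for every $K\in\mathcal L$. Hence

$$\mathbb E\|K^{1/2}\widehat\Sigma_{\rm ML}K^{1/2}\|^2\le\mathbb E\{\mathrm{Tr}(SK)/n\}^2\le(p+1)^2 .$$

By Minkowski's inequality,

$$R(\widehat\Sigma_1+\epsilon\widehat\Sigma_{\rm ML},\Sigma)^{1/2}\le R(\widehat\Sigma_1,\Sigma)^{1/2}+\epsilon(p+1).$$

For small $\epsilon>0$, the estimator $\widehat\Sigma_1+\epsilon\widehat\Sigma_{\rm ML}$ has all the required properties. □

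### 4.4 Proof of Theorem 2.5

We use precision matrices that nearly enforce a sparse system of linear equations. The following lemma passes to the limit in which the equations hold exactly.

**Lemma 4.3.** *Let $M\succeq0$ be a $p\times p$ matrix, and let the columns of the $p\times h$ matrix $\Phi$ be a basis of its kernel. Let $\mathcal B$ be a nonempty set of Hermitian matrices with $\Phi^*B\Phi\succ0$ for all $B\in\mathcal B$. Suppose that an estimator has risk at most $\rho$ at every positive-definite precision matrix $B+\lambda M$, where $B\in\mathcal B$ and $\lambda>0$. Then some estimator in dimension $h$, based on $n$ observations, has risk at most $\rho$ at every precision matrix $\Phi^*B\Phi$ with $B\in\mathcal B$.*

*Proof.* Choose $\Theta$ so that $[\Phi;\Theta]$ is invertible and $\Theta^*M\Theta=I_{p-h}$. Put $P_\lambda=[\Phi;\lambda^{-1/2}\Theta]$. As $\lambda\to\infty$,

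$$K_\lambda(B):=P_\lambda^*(B+\lambda M)P_\lambda\longrightarrow K_\infty(B):=\mathrm{Diag}(\Phi^*B\Phi,\,I_{p-h}).$$

Let $\widehat\Sigma$ be the given estimator. By invariance of the loss,

$$\delta_\lambda(X)=P_\lambda^{-1}\,\widehat\Sigma(XP_\lambda^*)\,(P_\lambda^*)^{-1}$$

has risk at most $\rho$ at $K_\lambda(B)$ for all large $\lambda$. Using one fixed $B$, we see that $\delta_\lambda$ is bounded in $L^2$ on every ball. Along a subsequence, it converges weakly on every ball to some $\delta$.

For each $B\in\mathcal B$, the densities $f_{K_\lambda(B)}$ converge uniformly on balls. So the functions

$$\{K_\lambda(B)^{1/2}\delta_\lambda K_\lambda(B)^{1/2}-I_p\}\,f_{K_\lambda(B)}^{1/2}$$

also converge weakly on balls. By weak lower semicontinuity of the norm, $\delta$ has risk at most $\rho$ at $K_\infty(B)$.

Take the upper left $h\times h$ block of $\delta$ and average it over the last $p-h$ columns of $X$. These columns are standard normal and independent of the others. By Jensen's inequality the risk does not increase. □

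*Proof of Theorem 2.5.* Put

$$\ell=\lfloor(d+2)/3\rfloor,\qquad \tau=\lceil\log_2n\rceil,\qquad b=(\ell-1)^\tau,\qquad s=2(2\ell)^\tau .$$

Then $\ell\ge\max(4,d/3)$, $3\ell-2\le d$, $b\ge n$ and $s\le2(2n)^{\log_2d}$. We prove the lower bound $(1-9/d)p-3s^2$, and may assume that $p>3s^2$. Let $p_1$ be the largest multiple of $\ell$ not exceeding $p-nb$. Then $p-p_1\le s^2/2$, and in particular $p_1\ge2s$.

*Step 1: a sparse system in which most variables can be read off in many ways.* We use the tree expansion of a low-density parity-check code, as in Gallager [11].

Take three partitions of $\{1,\dots,p_1\}$ into blocks of size $\ell$. Let $\mathcal V\subset\mathbb F^{p_1}$ be the space of vectors whose sum over every block is zero. Then $\dim\mathcal V\ge(1-3/\ell)p_1$.

A *walk* moves at each step to another point of the current point's block in one of the partitions, and never uses the same partition twice in succession. Its *type* is the sequence of partitions used. There are at most $s$ walks of length at most $\tau$ from a given point. Call the point *good* if these walks have distinct endpoints.

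Choose the partitions independently and uniformly at random, and expose the blocks met from a given point in breadth-first order. Until a repetition occurs, each newly exposed point is uniform on a set of at least $p_1-s$ points, of which at most $s$ have been met. So the starting point fails to be good with probability at most $s^2/(p_1-s)\le2s^2/p_1$. We fix partitions for which at most $2s^2$ points are not good.

For $x\in\mathcal V$, each coordinate is minus the sum of the other coordinates in any block containing it. Iterate this $\tau$ times along a given type. There are $3\cdot2^{\tau-1}\ge n$ types of length $\tau$. For every good $i$, we thus obtain pairwise disjoint sets $R_1(i),\dots,R_n(i)$, each of size $b$, such that

$$x_i=(-1)^\tau\sum_{v\in R_j(i)}x_v\qquad(x\in\mathcal V,\ j=1,\dots,n). \tag{4.6}$$

The good coordinates span a space of linear functionals on $\mathcal V$ of dimension

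$$k\ge\dim\mathcal V-2s^2\ge(1-9/d)p-3s^2 .$$

Choose a set $I_0$ of $k$ good coordinates that are linearly independent on $\mathcal V$. Extend it to a set $I$ of coordinates that form a basis of the dual of $\mathcal V$.

*Step 2: the precision matrices.* Label $nb$ of the remaining variables $y_{jl}$, where $j\le n$ and $l\le b$. Let $M$ be the matrix of the quadratic form

$$\sum_{\text{blocks }C}\Big|\sum_{v\in C}x_v\Big|^2+\sum_{j\le n}\sum_{l<b}|y_{jl}-y_{j,l+1}|^2+\sum|\text{unused variables}|^2 .$$

On the kernel of $M$ we have $x\in\mathcal V$, and $y_{jl}=y_j$ does not depend on $l$. We use $z=(x_i)_{i\in I}$ and $y=(y_1,\dots,y_n)$ as coordinates on this kernel. This choice defines $\Phi$.

For $i\in I_0$, list $R_j(i)$ as $v_{j1},\dots,v_{jb}$. For $c\in\mathbb F^n$ and $\mu\ge0$, let $B_{i,c,\mu}$ be the matrix of the form

$$\sum_{v\in I}|x_v|^2+\sum_j|y_{j1}|^2+\mu\Big\{|x_i|^2-2(-1)^\tau\,\mathrm{Re}\sum_{j\le n}\sum_{l\le b}c_j\,\overline{x_{v_{jl}}}\,y_{jl}+\sum_{j,l\le n}\overline{c_j}\,c_l\,\overline{y_{jl}}\,y_{lj}\Big\}.$$

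Consider the graph of $B_{i,c,\mu}+\lambda M$. Because the sets $R_j(i)$ are disjoint, each $x_v$ has degree at most $3(\ell-1)+1\le d$. Each $y_{jl}$ has degree at most four. So every positive-definite matrix of this kind is the precision matrix of a member of $\mathcal M_d$.

By (4.6), the restriction of $B_{i,c,\mu}$ to the kernel of $M$ is the form

$$\|z\|^2+\|y\|^2+\mu\Big|z_i-\sum_jc_jy_j\Big|^2 . \tag{4.7}$$

*Step 3: conclusion.* Suppose that some estimator has maximum risk $\rho<\infty$ over $\mathcal M_d$. Lemma 4.3 gives an estimator $\delta$, in dimension $|I|+n$, whose risk is at most $\rho$ at all the precision matrices (4.7).

Write its data matrix as $X=[Z;Y]$, where $Y$ is $n\times n$. On the open set of full measure where $Y$ is invertible, put

$$a_i(X)=\begin{pmatrix}e_i\\-Y^{-1}Ze_i\end{pmatrix},\qquad i\in I_0,$$

where $e_i$ is the coordinate vector. Then $Xa_i(X)=0$, and every matrix $I_{|I|+n}+\mu\,a_i(X)a_i(X)^*$ has the form (4.7).

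Lemma 4.2, applied with $H=a_ia_i^*$, shows that $\delta(X)a_i(X)=0$ almost everywhere, for each $i\in I_0$. These $k$ vectors are linearly independent. So $\delta(X)$ has at least $k$ zero eigenvalues, and its loss is at least $k$ almost surely. Hence $\rho\ge k$. □
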